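# Near-Tight Runtime Bounds for the (1+1) EA and MOEA/D on Minimum Weight Base Problems with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** On multi-objective minimum weight base problems, MOEA/D minimizes scalarized weights by standard bit mutation. The worst-case cost of this task has been unresolved since the first analysis of the (1+1) EA on minimum spanning trees. We determine it up to polylogarithmic factors: on $m$ elements it is $\tilde\Theta(m^{5/2})$. For matroids of rank $n$ with arbitrary positive weights, we prove an expected runtime of $\tilde O(m^2\sqrt n)$. If the fitness also penalizes surplus elements, as is usual for spanning trees, the bound improves to $\tilde O(m^2+m^{3/2}n)$. Simple graphs of rank at most $n$ attain the latter bound for every $n$ between $\sqrt m\,\mathrm{polylog}\,m$ and $m$. In particular, the dependence on the largest weight cannot be dropped from the classical bound of Neumann and Wegener. The bounds carry over, per subproblem, to MOEA/D with neighborhood size one and polynomially many generic trade-offs.

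## 1 Introduction

Spanning trees, and matroid bases more generally, are a central test case for the theory of evolutionary algorithms. In the multi-objective setting, runtime guarantees are known for GSEMO [14, 20], NSGA-II [2] and MOEA/D [4]. Do, Neumann, Neumann and Sutton [4] showed that MOEA/D [22], with suitable linear trade-offs, finds all extreme points of a $k$-objective instance and hence a $k$-approximation. They bound the time spent on each subproblem by the method used for the (1+1) EA. The result depends on the largest weight and on the denominators of the trade-offs.

This dependence comes from an old single-objective question. For a connected graph with $m$ edges, rank $n$ and integer weights at most $w_{\max}$, Neumann and Wegener [16] proved the upper bound $O(m^2(\log n+\log w_{\max}))$ for the (1+1) EA. They also gave graphs requiring $\Omega(m^2\log n)$ steps. Reichel and Skutella extended the upper bound to matroids [18] and obtained the weight-independent bound $O(m^3\log m)$ [19]. For graphs of circumference $c(G)$, Witt [21] gave $O(m^2(\sqrt{c(G)}+\log n))$, which is $O(m^2\sqrt n)$. For uniform matroids, $O(m^2\log m)$ steps suffice [15]. To our knowledge, the literature leaves open whether this is true of all graphs.

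We answer the question negatively and find the correct exponent. Our first result (Theorem 1) bounds the expected runtime on every matroid with positive weights by

- $O(m^2\sqrt n\log^{3/2}m)$ for the fitness used in [4], and
- $O(m^2\log m+m^{3/2}n\log^{3/2}m)$ when surplus elements are penalized as in [16].

On complete graphs the second bound is $O(m^2\log^{3/2}m)$, whereas [21] gives $O(m^{9/4})$. The bound of [21] remains better for very sparse graphs and for small circumference.

Our second result (Theorem 2) gives simple graphs of rank at most $n$ on which both fitness functions require $\tilde\Omega(m^{3/2}n)$ steps, for $\sqrt m\,\mathrm{polylog}\,m\le n\le m$. It also shows that the worst case for integer weights up to $W\ge m^4$ is $\tilde\Theta(m^2\min\{\log W,\sqrt m\})$. The lower bound is asymptotic, and its polylogarithmic factors are large. Both results transfer to MOEA/D without solution exchange between subproblems.

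The upper bound uses instance-dependent potentials, in the tradition of [5, 21]. We build them from iterated greedy bases, a device from graph sparsification [9, 13]. The lower bound exploits harmful flips that are accepted together with a larger improvement, an effect familiar from hard monotone functions [6, 12]. In our graphs, repairing one such error creates about $\sqrt m$ pending improvements, and these suffice to cause the next error.

## 2 Preliminaries & Problem

We use the terminology of [17]. A matroid has ground set $E$ and rank function $r$. We set $m:=|E|$ and assume $n:=r(E)\ge2$. Subsets of $E$ are identified with bit strings. A set is *spanning* if its rank is $n$. A *cocircuit* is the complement of a closed set of rank $n-1$, and it never meets a circuit in exactly one element.

Given positive real weights $w$, the minimum weight base (MWB) problem asks for a base $x$ minimizing $w(x):=\sum_{v\in x}w_v$. We fix an order $\prec$ of $E$ by non-decreasing weight and let $B^*$ be the base that Greedy selects in this order. The *excess* of a spanning set is $\Delta(x):=w(x)-w(B^*)$. It is non-negative and vanishes exactly on MWBs.

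In the multi-objective problem, each element has $k$ positive weights, and the *image* of a set is the sum of its weight vectors. A *trade-off* is a vector $\lambda\ge0$ with $\sum_i\lambda_i=1$. It defines an MWB instance with weights $\lambda^\intercal w$. An *extreme point* is a vector that, for some trade-off, is the image of all optimal bases. For fixed $k$ there are $O(m^{2k-2})$ extreme points, and one base for each gives a $k$-approximation of the non-dominated front [4]. For $k=2$ there are $O(mn^{1/3})$ [3, 8].

**Definition 1.** A trade-off is *generic* if sets with different images have different scalarized weights.

Genericity excludes only finitely many hyperplanes, so every extreme point has a generic trade-off.

We use multiplicative drift [7] in the following form. Let $X_t$ take values in $\{0\}\cup[s_{\min},s_{\max}]$, and suppose that its expected decrease given the history is at least $\delta X_t$. Then it reaches $0$ within $(1+\ln(s_{\max}/s_{\min}))/\delta$ expected steps.

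Throughout, $m$ is sufficiently large, and a tilde hides factors polylogarithmic in $m$.

## 3 Properties of improving moves in the minimum weight base problem

**Definition 2.** A *move* of a spanning set $x$ adds one element, removes one element, or exchanges one element for another, and leaves the set spanning. It is *improving*, *neutral* or *worsening* according to its effect on the weight. Its *interval* is the closed interval between the weights of its two elements, or $[0,w_v]$ if it involves only $v$. We write $\ell(M)$ for the length of the interval of a move $M$. We set $\pi(M):=m^{-2}$ for exchanges and $\pi(M):=m^{-1}$ otherwise.

We first extend Brualdi's exchange bijection [1] to spanning sets.

**Lemma 1.** *If $x$ and $y$ are spanning, their symmetric difference can be partitioned into moves of $x$. If both are bases, all these moves are exchanges.*

*Proof.* The complements $I:=E\setminus x$ and $J:=E\setminus y$ are independent in the dual matroid. Let $V$ contain the elements $v\in J\setminus I$ for which $I+v$ contains a dual circuit. Let $H(v)$ be the part of that circuit in $I\setminus J$. Then $x-v+u$ is spanning for all $u\in H(v)$.

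For $V'\subseteq V$, the set $V'\cup(I\cap J)$ is independent in the dual and is spanned there by $H(V')\cup(I\cap J)$. Thus $|H(V')|\ge|V'|$, and Hall's theorem matches $V$ into $y\setminus x$. Every unmatched element of the symmetric difference is a move by itself. A base admits no removal, so the last claim follows by counting. ∎

List the elements of a spanning set $x$ by non-increasing weight. The *anchor* $v^*$ of the $i$-th element $v$ is the weight of the $i$-th heaviest element of $B^*$, or $0$ if $i>n$. The sorted weights of $B^*$ are componentwise minimal among all bases [10], and $x$ contains a base. Therefore

$$v^*\le w_v\quad\text{for all }v\in x,\qquad \Delta(x)=\sum_{v\in x}(w_v-v^*).\tag{1}$$

The next lemma explains why the rank enters our bounds. One small set of numbers meets the intervals of half of the improving moves, whatever the current solution is.

**Lemma 2.** *There is a set $Y$ of $O(n\log m)$ numbers, called* landmarks*, with the following properties. It contains $0$ and all weights of $B^*$, and $|Y|\le m+1$. For every spanning $x$ and every non-decreasing $\varphi\ge0$,*

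$$\sum_{D}\pi(D)\varphi(\ell(D))\le2\sum_{D\text{ meets }Y}\pi(D)\varphi(\ell(D)),$$

*where $D$ ranges over the improving moves of $x$, identified with their intervals.*

*Proof.* For $i=1,\dots,m$, let $B_i$ be the independent set selected by Greedy after $B_1,\dots,B_{i-1}$ are deleted. Thus $B_1=B^*$. Give the elements of $B_i$ mass $1/i$, and give all other elements mass $0$. The total mass is at most $n(1+\ln m)$.

The $i$-th element $u$ of any cocircuit $C$, in the order $\prec$, has mass at least $1/i$. Indeed, suppose $u$ lies in none of $B_1,\dots,B_j$. Then $u$ forms a circuit with earlier elements of each of these sets. Each of them therefore contains an earlier element of $C$, so $j<i$.

Scan $E$ in the order $\prec$, and mark an element whenever the accumulated mass reaches or passes a new positive multiple of $1/2$. Let $Y$ consist of $0$ and the weights of the marked elements. Every run of consecutive elements with mass at least $1/2$ contains a marked element. In particular, all of $B^*$ is marked.

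We prove the inequality separately for the improving moves that remove a fixed $v\in x$.

- If $x-v$ is spanning, the removal of $v$ is the longest of these moves, and its interval contains $0$. Its $\pi$-value is at least that of all the exchanges together.
- Otherwise, let $C$ be the complement of the closure of $x-v$, which is a cocircuit. The moves exchange $v$ for one of the elements $u_1\prec\dots\prec u_t$ of $C$ that are lighter than $v$. Each $u_i$ has mass at least $1/t$. For $i\le\lceil t/2\rceil$, the elements $u_i,\dots,u_t$ have total mass at least $1/2$, so $[w_{u_i},w_v]$ meets $Y$. These are the $\lceil t/2\rceil$ longest moves. ∎

## 4 MOEA/D with arbitrary weights

### 4.1 Description

The (1+1) EA starts from a uniformly random bit string. In each step it flips every bit independently with probability $1/m$. It accepts better offspring and rejects worse ones. Our results hold for any fixed rule on ties.

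We consider two fitness functions, both to be minimized:

$$f(x):=m\,w_{\max}(n-r(x))+w(x),\qquad f^+(x):=\big(n-r(x),\,|x|,\,w(x)\big).$$

The first is used in [4], with $w_{\max}$ an upper bound on all weights. The second is compared lexicographically, and gives the same order as the fitness of [16] that penalizes surplus edges. Since $n\ge2$, a larger rank is strictly better under both.

MOEA/D, as formulated in [4], takes a trade-off set $\Lambda$ and a neighborhood size $N$. For every $\lambda\in\Lambda$ it stores the best solutions received under the scalarized fitness, one per image. In each iteration, every subproblem mutates one stored solution and offers the offspring to the $N$ nearest subproblems, itself included. If $N=1$ and all trade-offs are generic, each subproblem stores a single solution and runs a (1+1) EA.

### 4.2 Expected time to solve a subproblem

Call a set *admissible* if it is spanning (for $f$) or a base (for $f^+$). Admissibility is never lost. A set with rank deficit $i$ has at least $i$ rank-increasing additions, and a spanning set with $n+i$ elements has at least $i$ removals. So an admissible set is reached in $O(m\log m)$ expected steps. From then on, under $f^+$, we count only exchanges as moves.

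A step performs a given move $M$ and nothing else with probability at least $\pi(M)/e$. Lemma 1 with $y=B^*$ thus recovers the known drift of the excess [16, 18]:

$$\mathrm E[\Delta(x_t)-\Delta(x_{t+1})\mid x_t]\ge\Delta(x_t)/(em^2).\tag{2}$$

Hence $O(m^2\log m)$ expected steps reduce the excess by any fixed power of $m$. We show that the same time can suffice for a far larger reduction.

For an interval $J\subset(0,\infty)$, let $G(J)$ count the pairs of consecutive landmarks whose distance lies in $J$. Under $f^+$, define

$$\rho(J):=m^{-2}\,\big|\{(v,u)\in B^*\times E:\ w_u-w_v\in J\}\big|.$$

Under $f$, add the term $m^{-1}|\{u\in E:w_u\in J\}|$. The total $\bar\rho:=\rho((0,\infty))$ is at most $n/m$ under $f^+$ and at most $2$ under $f$. Call $J$ *light* if $(1+G(J))\rho(J)\le1/200$.

**Lemma 3.** *Let $0<s\le\tau$, and let $J:=[s/m^4,\,2m\tau]$ be light. From any admissible set with excess at most $\tau$, the excess falls below $s$ within $O(m^2\log m)$ expected steps.*

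*Proof.* For an interval $I$, let $\psi(I)$ be $1/s$ times the measure of the set of points of $I$ within distance $s$ of $Y$. Put $\varphi(t):=\min\{t/s,1\}$, which is subadditive. We always have $\psi(I)\le|I|/s$, and $\psi(I)\ge\varphi(|I|)$ if $I$ meets $Y$. Define

$$\Psi(x):=\sum_{v\in x}\psi([0,w_v])-\sum_{v\in B^*}\psi([0,w_v])=\sum_{v\in x}\psi([v^*,w_v]).$$

Anchors are landmarks, so (1) gives $\Psi(x)\ge\varphi(\Delta(x))$. Thus $1\le\Psi(x)\le2m(m+1)$ as long as $\Delta(x)\ge s$.

Fix such an $x$ with $\Delta(x)\le\tau$. Let $\Gamma:=\sum_D\pi(D)\psi(D)$, summed over its improving moves. Lemma 1 with $y=B^*$ gives $\Gamma\ge\Psi(x)/m^2$. Steps consisting of one improving move contribute at least $\Gamma/e$ to the expected decrease of $\Psi$.

To bound the increase, decompose an accepted mutation by Lemma 1. Let $\mathcal D$ be its set of improving moves, and let $S$ be their total length. Each has length at most $\tau$, so $S\le m\tau$. Acceptance implies that every worsening move in the decomposition has length at most $S$. Those shorter than $s/m^4$ add at most $m^{-3}$ to $\Psi$ in total.

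Call a worsening move $A$ of $x$ *long* if $s/m^4\le\ell(A)\le m\tau$. The landmarks cut its interval into at most two end pieces and some complete gaps. Each piece has $\psi$-value at most $2$. Complete gaps shorter than $s/m^4$ contribute at most $1$ together, and all other complete gaps have their length in $J$. Hence $\psi(A)\le K:=5(1+G(J))$. For a long move in the decomposition, it follows that

$$\psi(A)\le\min\{S/s,K\}\le K\varphi(S)\le K\sum_{D\in\mathcal D}\varphi(\ell(D)).$$

Two given disjoint moves $A$ and $D$ are both flipped with probability $\pi(A)\pi(D)$. By Lemma 2, the expected positive part of the change in $\Psi$ is therefore at most

$$m^{-3}+K\sum_{A\text{ long}}\pi(A)\sum_D\pi(D)\varphi(\ell(D))\ \le\ m^{-3}+2K\Gamma\sum_{A\text{ long}}\pi(A).$$

If a long exchange removes $v$ and adds $u$, then (1) gives $w_u-v^*=\ell(A)+(w_v-v^*)\in J$. Exchanges with $v$ anchored in $B^*$ thus map injectively to the pairs counted by $\rho(J)$. Exchanges with $v^*=0$, and additions, occur only under $f$. They satisfy $w_u\in J$, and their $\pi$-values total at most $2/m$ for each $u$. So $\sum_{A\text{ long}}\pi(A)\le2\rho(J)$.

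Since $J$ is light, the expected decrease of $\Psi$ is at least

$$(1/e-1/10)\,\Gamma-m^{-3}\ge\Psi(x)/(8m^2).$$

Now apply multiplicative drift, setting the potential to $0$ once $\Delta<s$. ∎

**Theorem 1.** *For every matroid with positive weights and every starting point, the expected time for the (1+1) EA to find an MWB is*

$$O\big(m^2\sqrt n\,\log^{3/2}m\big)\ \text{ under } f,\qquad O\big(m^2\log m+m^{3/2}n\log^{3/2}m\big)\ \text{ under } f^+.$$

*Proof.* After an admissible set is reached, we proceed in rounds. Round $i$ begins with excess at most $\tau_i$, where $\tau_0:=w(E)$.

Suppose $[t,2m\tau_i]$ is light for all $t>0$. Then we apply Lemma 3 with $s$ below every positive excess, and this round is the last.

Otherwise, let $t_i$ be the largest number for which $J_i:=[t_i,2m\tau_i]$ is not light. If $2m^4t_i\le\tau_i$, apply Lemma 3 with $s=2m^4t_i$. In either case the excess is now at most $2m^4t_i$. We then use (2) to reduce it to $\tau_{i+1}:=t_i/(4m)$.

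Every round takes $O(m^2\log m)$ expected steps, and the intervals $J_i$ are disjoint. If there are $R$ non-final rounds, the Cauchy–Schwarz inequality gives

$$\frac{R^2}{200}\le\Big(\sum_i\sqrt{(1+G(J_i))\rho(J_i)}\Big)^2\le(R+|Y|)\,\bar\rho .$$

Thus $R=O(1+\sqrt{\bar\rho\,n\log m})$, and the bounds on $\bar\rho$ yield the claim. ∎

Let $T$ be the applicable bound of Theorem 1. From any starting point, $2T$ steps succeed with probability at least $1/2$. The slowest of $|\Lambda|$ runs therefore needs $O(T\log(2|\Lambda|))$ expected steps.

**Corollary 1.** *Let $k$ be fixed, let $N=1$, and let $\Lambda$ contain one generic trade-off per extreme point. MOEA/D finds all extreme points within $\tilde O(|\Lambda|m^2\sqrt n)$ expected search points under $f$, and within $\tilde O(|\Lambda|(m^2+m^{3/2}n))$ under $f^+$.*

## 5 Worst-case spanning tree instances

### 5.1 Construction

Let $L:=\lceil\log_2m\rceil$, and let $q$ be an integer with $1\le q\le\sqrt m/L^{18}$. Set

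$$c:=L^2,\quad g:=L^{10},\quad b:=L^{16},\quad d:=qL^{16},$$
$$a:=\lceil\sqrt m\,L^{15}\rceil,\quad h:=\lfloor\log_2(\sqrt m/L^5)\rfloor,\quad z:=2^{h-2}.$$

A *link* $v$ is a path of $|v|$ edges whose inner vertices have degree two. Its edges have a common weight, called the weight of the link. A *bundle* consists of parallel links of equal length and weight. We write $\cdot$ and $\parallel$ for series and parallel composition of two-terminal graphs.

- A *module* of height $0$, or *leaf*, is $M=\sigma_M\parallel B_M$. The link $\sigma_M$ is its *shunt*, and $B_M$ is a bundle of $c$ links of length $2$.
- A module of height $i\ge1$ is $M=\sigma_M\parallel(M'\cdot M''\cdot B_M)$. Its left child $M'$ and right child $M''$ are modules of height $i-1$, with $|\sigma_{M'}|=bc^2$ and $|\sigma_{M''}|=bc$. The bundle $B_M$ has $c$ links of length $b$.
- A *block* is $R=\alpha\parallel(Q\cdot\beta)$. Here $\alpha$ and $\beta$ are links with $|\alpha|=a$ and $|\beta|=g$. The module $Q$ has height $h$. Its shunt $\gamma$, called the *gate*, has length $g$.
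- The *drain* is a series of $d$ bundles, each with $dL$ links of length $2$.

Take two disjoint cliques on $\lceil\sqrt{m/2}\rceil$ vertices each. Join a vertex of the first to a vertex of the second by a series of $q$ blocks $R_1,\dots,R_q$ followed by the drain.

Next attach $\lceil\sqrt m\rceil$ *starters* to the first clique, each by one terminal. A starter is a shunt in parallel with a bundle of one link, both of length $2$. We regard the starters as the leaves of block $0$.

A block has $O(a)$ edges. The blocks, drain and starters together have $O(qa)=O(m/L^3)$ edges. We complete the graph to $m$ edges by adding distinct edges between the two cliques. These form the *pool*, which has between $m/3$ and $m/2$ edges. The graph is simple and has $O(qa)$ vertices.

Every edge has weight $m^{q+3}$ minus a *discount*:

| Edges | Discount |
|---|---|
| cliques | $m^{q+1}$ |
| shunts of starters | $m^q$ |
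| block $R_j$ | $i\,m^{q-j}$, with $i\in\{2,\dots,m-1\}$ |
| drain | $1$ |
| pool, bundles of starters | $0$ |

Within a block, we choose the factors $i$ so that weights strictly increase in the order $\alpha,Q,\beta$. Within each module, they strictly increase in the order $\sigma_M,M',M'',B_M$.

With these weights, both fitness functions prefer first a larger rank, then fewer edges, and then more clique edges. Call a spanning tree *regular* if it contains a spanning tree of each clique. Regularity is never lost. For regular trees we contract the cliques. The pool then becomes a bundle of links of length $1$, and it forms a ring with the blocks and the drain bundles.

A two-terminal part of the construction is *closed* if the tree connects its terminals within the part. The connecting path is its *terminal path*. Otherwise the part is *open*. An open link misses exactly one edge. At most one part of a parallel composition is closed, at most one part of a series composition is open, and exactly one part of the ring is open.

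A leaf is *charged* if its bundle is closed. Let $Z_j$ be the number of charged leaves in block $j$. Discharging such a leaf, by restoring its shunt, gains at least $m^{q-j}$. This exceeds the cost of replacing an edge of the link $\alpha$ of block $j+1$ by a pool edge. We will show that repairing such errors charges $z$ leaves of block $j+1$.

**Lemma 4.** *With probability $1-o(1)$, the first regular tree has $Z_0\ge z$.*

*Proof.* A spanning tree is reached in $O(m\log m)$ expected steps. A non-regular tree has $\Omega(\sqrt m)$ exchanges that increase the number of clique edges, and $O(\sqrt m)$ increases suffice. So a regular tree is reached in $O(m^2)$ expected steps.

Call a mutation *structural* if it increases the rank, or preserves the rank and decreases the size. At most $m$ steps increase the rank. Suppose $i$ single additions would increase it. Then a rank increase has probability at least $i/(em)$, and it requires flipping one of these $i$ bits. The expected number of flipped bits, counted only on this event, is at most $2i/m$. Rank-increasing steps therefore add at most $2em$ edges in expectation. No other step increases the size, so the expected number of structural steps is $O(m)$.

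Let $U$ count the starters that initially contain both bundle edges and exactly one shunt edge, and have not changed since. Initially $U\ge\sqrt m/10$ with probability $1-o(1)$.

Let $p_t$ be the conditional probability that step $t$ is structural. A single flip in one of these starters either lowers the rank, or raises the size without raising the rank. It is accepted only if the rest of the mutation is structural. A given starter thus changes with probability at most $4p_t/(m-1)+6/m^2$.

Consider $\ln\max\{U,z\}$. Losing $i\le U/2$ starters lowers it by at most $2i/U$. When $U>z$, a larger loss needs more than $z/2$ flips, which has superpolynomially small probability. The expected decrease in step $t$ is therefore $O(p_t/m+m^{-2})$. The expected total decrease until a regular tree is reached is $O(1)$. Reaching $U\le z$ requires a decrease of $\Omega(\log L)$, so Markov's inequality gives the claim. ∎

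### 5.2 Transition rates

From now on all trees are regular, and we treat links as single edges. The closed links form a spanning tree. A *swap* $(u,v)$ closes an open link $u$ and opens a link $v$ on the fundamental cycle of $u$. For each accepted step, fix a decomposition into swaps by Lemma 1. The step *contains* these swaps. A swap is *inside* a part if both its links belong to the part. Such a swap does not change whether the part is closed.

An open link of a closed part has its cycle within that part. In an open part, the closed links form two trees, and we say that the links joining them lie *across* the part. Only these links of the part have cycles that leave it. The cycle of a link outside a part meets the part in its terminal path or not at all.

We measure time in units of $m^2$ steps and suppress rounding. The *rate* of an event is $m^2$ times its conditional probability in the next step. We repeatedly use two counting facts:

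- The expected number of occurrences of an event up to a bounded stopping time equals the expected time integral of its rate.
- The numbers of entries into and exits from a set of states differ by at most one.

**Lemma 5.** *In every regular tree, the following hold.*

1. *A closed link forms swaps with at most $3c$ links of the blocks.*
2. *An improving swap $(u,v)$ is performed alone at rate at least $|v|/e$.*
3. *A swap $(u,v)$ is contained in a step at rate at most $|v|$. It is contained together with another non-worsening swap at rate at most $|v|/m$. In particular, a worsening swap has rate at most $|v|/m$.*
4. *A closed link $v$ of a block or starter opens at rate at most $4c|v|$.*

*Proof.* For the first claim, the partners of a link lie in its fundamental cut, both sides of which are connected. In a ring, such a cut either splits exactly two parts between their terminals, or has one side in the interior of a single part. In the second case, identifying the terminals of that part gives a loop and a smaller ring, and we recurse. Splitting a block or module between its terminals cuts at most one bundle and at most $h+2$ further links. The total is at most $2(c+h+2)\le3c$. A link of a starter has only one partner.

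The second claim counts $|v|$ different two-bit flips.

A swap $(u,v)$ requires flipping the missing edge of $u$ and some edge of $v$. This has probability at most $|v|/m^2$, independently for disjoint swaps. We sum $|v|$ over all non-worsening swaps.

- Links $v$ in blocks or starters contribute $O(cqa)=o(m)$, since the drain and the pool are heavier than the blocks.
- Links $v$ in the drain contribute at most $2d(3c+2dL)=o(m)$.
- A closed pool link contributes at most $m/2+3c+dL$.

The sum is at most $m$. A worsening swap is accepted only together with an improving one, so the third claim follows.

Finally, a link in the fourth claim has at most $3c$ non-worsening swaps and at most $m$ worsening ones. ∎

Errors can be passed to the next block when the pool is open. The drain ensures that this is the case most of the time. Let $\theta:=cL/g=L^{-7}$.

**Lemma 6.** *From any regular tree, the expected time within the next $\theta$ units during which the pool is closed is $O(\theta/L)$.*

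*Proof.* The pool is closed exactly when a block or a drain bundle is open.

Fix a block $R$. Let $y$ be the number of edges on the terminal path of $Q$ when $Q$ is closed and $\gamma$ is open, and let $y:=0$ otherwise. The gate is the lightest link of $Q$, so it closes at rate at least $y/e$. It opens at rate at most $4cg$. Hence

$$\mathrm E\int_0^\theta y\,dt\le e(1+4cg\theta)=O(cg\theta).$$

Call $R$ *excited* if it is closed and $\alpha$ is open. Its terminal path then has at most $2g+y$ edges, and it stays excited until a link of this path opens. By Lemma 5, the expected number of exits from the excited state, and hence of entries into it, is $O(c^2g\theta)$.

If $R$ is open, some link $u\ne\alpha$ lies across it. The cycle of $u$ passes through all $d$ drain bundles, so $R$ becomes excited at rate at least $2d/e$. Thus $R$ is open for expected time $O(c^2g\theta/d)$. Summing over the $q$ blocks gives $O(\theta/c)$.

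The drain becomes open at rate at most $2d$ while the pool is open, because the required swaps are worsening. It becomes open at rate at most $6cd$ while a block is open. The expected number of such events is therefore $O(d\theta)$. An open drain closes at rate at least $dL/e$, through swaps with the closed pool link. So it is open for expected time $O(\theta/L)$. ∎

### 5.3 Passing charges to the next block

Fix a block $R=\alpha\parallel(Q\cdot\beta)$. An *accident* is a step that contains a swap inside $Q$ together with another non-worsening swap. By Lemma 5, accidents have rate $O(ca/m)=m^{-1/2+o(1)}$. Any other step contains at most one swap inside $Q$, and that swap is non-worsening. While $\gamma$ is closed, every swap involving another link of $Q$ is inside $Q$.

Call a module *calm* if the bundles of all non-leaf modules in it, itself included, are open. In a calm module, all proper descendants are closed, and the non-leaf ones have closed shunts. Each bundle is the heaviest part of its module. Therefore a non-worsening swap inside a calm module lies inside a leaf. It preserves calmness and charges no new leaf. If a calm module is open, the links across it are its shunt and its bundle.

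Call $Q$ *primed* if $\gamma$ and $B_Q$ are closed, both children are calm, and the left child is open. Let $\eta:=L^{-13}$.

**Lemma 7.** *Each of the following holds with probability $1-o(1)$, uniformly in the starting tree.*

1. *If $\gamma$ is closed, then after time $\eta$ it is closed and $Q$ is calm.*
2. *If $Q$ is primed and has fewer than $z$ charged leaves, then after time $\eta$ it has at least $z$.*

*Proof.* Within time $\eta$, the gate opens or an accident occurs with probability at most $4cg\eta+o(1)=o(1)$. We stop the process if either happens. Until then, $Q$ changes only by single non-worsening swaps inside it.

*First claim.* Call a non-leaf module *settled* if its bundle and those of all its ancestors are open. A settled module is closed, and closing a link of its bundle would be worsening. So it stays settled.

Let $M$ be an unsettled non-leaf module that is $Q$ or has a settled parent. Then $M$ is closed, and $B_M$ has a closed link $v$. Either $\sigma_M$ or a child of $M$ is open. Swapping $v$ with $\sigma_M$, or with a link across that child, is improving and settles $M$. This has rate at least $b/e$.

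Allow time $L^2/b$ for each of the $h\le L$ levels. All non-leaf modules then settle within time $\eta$, except with probability $2^he^{-\Omega(L^2)}$.

*Second claim.* Call a module $M$ *isolated* if the following parts are closed: $M$ itself, the shunts of its proper ancestors, and the left siblings of $M$ and of its ancestors. All other links of $Q$ are heavier than the links of these parts, and an open link in one of these parts has its cycle within it. Hence a non-worsening swap involving one of these parts is inside it. So $M$ stays isolated and changes only by swaps inside it. If $\sigma_M$ is closed it stays closed, being the lightest link of $M$.

Call $M$ *fired* if it is isolated, $\sigma_M$ is open, and its children, if any, are calm. A fired leaf is charged. Call a leaf *fresh* if neither it nor its sibling is initially charged. At least $2z$ of the $4z$ leaves are fresh.

Fix a fresh leaf, and consider a fired non-leaf module $M$ on the path from $Q$ to it. The shunts of both children are closed, by calmness or freshness. Write $v$ for the currently closed link of $B_M$. We want three swaps to occur in order:

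| Stage | Intended swap | Its rate is at least | Competing rate is at most |
|---|---|---|---|
| 1 | $(\sigma_M,\sigma_{M'})$ | $bc^2/e$ | $bc+b$ |
| 2 | $(u,\sigma_{M''})$ with $u\in B_{M'}$ | $bc^2/e$ | $bc+(c+1)b$ |
| 3 | $(u,v)$ with $u\in B_{M''}$ | $bc/e$ | $b$ |

To check the last column, note that swaps inside a child or inside $B_M$ do not affect the stage. They keep a calm child calm and an uncharged leaf uncharged. Any other non-worsening swap inside $M$ closes $\sigma_M$ in stage 1, a link across $M'$ in stage 2, or a link across $M''$ in stage 3. It opens a heavier link among $\sigma_{M'}$, $\sigma_{M''}$ and $v$. Adding the lengths of the opened links over the unintended swaps gives the stated bounds.

Stage 2 fires $M'$, and stage 3 fires $M''$. The primed module $Q$ starts in stage 2. Each stage fails with probability $O(1/c)$ and lasts at most $e/b$ in expectation. At most $3h$ stages lead to our leaf, so it is fired within time $\eta$ except with probability $O(h/c+h/(b\eta))+o(1)=o(1)$.

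By Lemma 5, the leaf loses its charge in the remaining time with probability at most $8c\eta$. Every fresh leaf is thus charged at time $\eta$ with probability $1-o(1)$. Markov's inequality, applied to the number of uncharged fresh leaves, completes the proof. ∎

It remains to show that the charges of the previous block prime $Q$.

**Lemma 8.** *Let $0\le j<q$. From any regular tree, with probability $\Omega(1/c)$, there is a moment within time $6\theta$ at which $Z_{j+1}\ge z$ or $Z_j<z/2$.*

*Proof.* Let $R:=R_{j+1}$. We follow five phases, each allowed time at most $\theta$. We stop successfully as soon as the stated event occurs.

*Phase 1: the gate closes.* Suppose that the pool and $\gamma$ are both open. If $Q$ is closed, $\gamma$ has an improving swap with the closed link of $B_Q$. If $Q$ is open, it has one with $\beta$. So $\gamma$ closes at rate at least $g/e$. By Lemma 6, the duration of the phase, truncated at $\theta$, has expectation at most $e/g+O(\theta/L)=o(\theta)$. The phase ends in time with probability $1-o(1)$.

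*Phase 2: $Q$ becomes calm.* This is the first claim of Lemma 7.

*Phase 3: the gate opens.* During this phase $Q$ is closed. The block is excited, or open, or *ready*, meaning that $\alpha$ is closed. We bound the expected time in each state, again truncating at $\theta$.

When $R$ is excited, the swap $(\alpha,\gamma)$ ends the phase at rate at least $g/e$. So the expected excited time is at most $e/g$. The excited state is left at rate at most $8cg$. It is therefore left, and entered, $O(c)$ times in expectation.

When $R$ is open, both $\alpha$ and $\beta$ lie across it. Let $\ell\ge2d$ be the total length of the links heavier than $R$ on the tree path between its terminals. Then $R$ becomes excited at rate at least $\ell/e$, and ready at rate at most $\ell+1$. Together with the previous paragraph, this shows that the ready state is entered, and left, $O(c)$ times in expectation.

Suppose that $R$ is ready, the pool is open, and $Z_j\ge z/2$. Consider a four-bit flip that discharges a leaf of block $j$, adds a pool edge, and removes an edge of $\alpha$. It yields a spanning tree of strictly smaller weight. There are at least $z\cdot(m/3)\cdot a$ such flips. So $\alpha$ opens at rate at least

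$$\frac{za}{3em}=\Omega(g).$$

The expected time spent ready with an open pool is thus $O(c/g)=O(\theta/L)$. In all remaining states the pool is closed, and Lemma 6 applies. The phase ends in time with probability $1-o(1)$. Barring an accident, $Q$ is then calm and open.

*Phase 4: $B_Q$ closes.* Barring an accident, $Q$ stays calm and open until $\gamma$ or a link of $B_Q$ closes. Let $\ell$ be the total length of the links heavier than $Q$ on the tree path between its terminals. This path contains $\beta$, so $\ell\ge g$.

The phase ends at rate at most $(c+1)(\ell+1)$. At rate at least $c\ell/e$, it ends by a lone swap of a link of $B_Q$ with a link outside $Q$. This outcome occurs in time, with no earlier accident, with probability $\Omega(1)$.

*Phase 5: $Q$ becomes primed.* The terminal path of $Q$ now consists of $\sigma_{Q'}$, $\sigma_{Q''}$ and a link of $B_Q$. It has at most $2bc^2$ edges. Barring an accident, only leaves of $Q$ change until one of these three links opens, which happens at rate at most $8bc^3$.

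The lone swap $(\gamma,\sigma_{Q'})$ has rate at least $bc^2/e$ and primes $Q$. An accident or a timeout has probability $o(1/c)$. So this phase succeeds with probability $\Omega(1/c)$.

Finally, apply the second claim of Lemma 7. Each estimate holds uniformly in the tree at the start of its phase, so the success probabilities multiply. ∎

### 5.4 Time to reach a minimum spanning tree

**Theorem 2.** *For all sufficiently large $m$ and every integer $1\le q\le\sqrt m/L^{18}$, there is a simple connected graph with $m$ edges, $O(q\sqrt m\,L^{15})$ vertices and positive integer weights at most $m^{q+3}$ with the following property. Under either fitness function, the (1+1) EA needs at least $qm^2/L^3$ steps to find a minimum spanning tree, with probability $1-o(1)$.*

*Proof.* Suppose that $Z_j\ge z$ at a stopping time $T_j$, where $j<q$. We first show that $Z_j\ge z/2$ throughout the next $2L^{-3}$ time units, except with probability $1/m$.

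List $z$ charged leaves, and drop a leaf from the list when its closed bundle link opens. Steps that drop a leaf have rate at most $8cz$. Their number is dominated by a binomial variable of mean $O(z/L)$. By a Chernoff bound, it exceeds $z/16$ with probability $2^{-\Omega(z)}$. A given step drops eight or more leaves with probability at most $(2z/m)^8\le m^{-4}$, and there are fewer than $m^2$ steps. Outside these events, fewer than $z/2$ leaves are dropped.

Divide the second half of this period into $\Omega(L^4)$ intervals of length $6\theta$. The event in Lemma 8 fails in all of them with probability at most

$$(1-\Omega(L^{-2}))^{\Omega(L^4)}\le1/m.$$

So, with probability at least $1-2/m$, there is a first time $T_{j+1}\ge T_j+L^{-3}$ at which $Z_{j+1}\ge z$.

Lemma 4 provides $T_0$. By a union bound over $j$, with probability $1-o(1)$ the tree has a charged leaf at a time $T_q\ge qL^{-3}$. That tree is not optimal. Since the fitness never worsens, no optimum was found earlier. ∎

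**Corollary 2.**

1. *Let $\sqrt m\,L^{18}\le n\le m$. Under $f^+$, the worst-case expected runtime of the (1+1) EA over instances with $m$ elements and rank at most $n$ is $\tilde\Theta(m^{3/2}n)$.*
2. *Let $W\ge m^4$. Under either fitness, the worst case over instances with $m$ elements and integer weights at most $W$ is $\tilde\Theta(m^2\min\{\log W,\sqrt m\})$. With unrestricted weights it is $\tilde\Theta(m^{5/2})$.*
3. *For every $k$, there are $k$-objective instances on which MOEA/D with $N=1$ and any $\Lambda$ needs $\tilde\Omega(|\Lambda|m^{5/2})$ expected search points to solve all its subproblems.*

*All these lower bounds are attained on simple graphs.*

*Proof.* The upper bounds follow from Theorem 1 and (2). For the first lower bound, apply Theorem 2 with $q=\lfloor n/(\sqrt m\,L^{18})\rfloor$. The graph has $O(n/L^3)$ vertices and requires $\Omega(m^{3/2}n/L^{21})$ steps. For the second, take $q=\min\{\lfloor\log_mW\rfloor-3,\lfloor\sqrt m/L^{18}\rfloor\}$. For the third, take $q$ maximal and use the weights of Theorem 2 in every objective. Every trade-off is then generic and yields the same hard instance. ∎

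## 6 Conclusion

Up to polylogarithmic factors, the (1+1) EA needs $m^{5/2}$ steps in the worst case to find a minimum weight base, and spanning trees are already worst-case instances. When surplus elements are penalized, the worst case on graphs is $m^{3/2}n$, which falls to about $m^2$ on dense graphs. The slowdown comes from errors accepted alongside larger improvements, and from the many further improvements needed to repair them.

Three questions remain open. Our bounds do not determine the polylogarithmic factors. Without the surplus penalty, they leave a gap between $m^{3/2}n$ and $m^2\sqrt n$ when $n$ is much smaller than $m$. Finally, the upper bound does not cover MOEA/D with $N>1$, since a solution received from a neighbor can lower the excess while raising the potential. Solution exchange provably helps on a benchmark problem [11], and its worst-case effect here is unknown.
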